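# Tight Bounds for Finding the Mode of Laplacian and Powered-Exponential Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimates (*KDEs*) are easy to evaluate in any dimension, but their highest point is usually sought by local search. Luo, Musco and Widdershoven (2023) proved that this task is NP-hard for the box kernel and asked for hardness results for kernels used in practice. We determine its complexity for the Laplacian kernel $e^{-\|x-p\|_1}$ and, more generally, for every kernel $\exp(-\sum_j|x_j-p_j|^a)$ with $0<a<2$. For $a\le1$, mode finding is NP-hard, and approximating the highest density of an $n$-point KDE within a factor $e^\eta$ takes time $\exp(\Theta(\log^2n/\eta))$. For $1<a<2$, it takes time $(\log n/\eta)^{\Theta(\log n)}$. One sampling algorithm gives both upper bounds. The matching lower bounds assume Gap-ETH and hold from inverse-polynomial accuracy up to polynomial approximation factors. They are proved by encoding a constraint satisfaction problem in a very large mixture and compressing that mixture to a coreset. For $a\le1$ we obtain the same tight bound for nonparametric maximum likelihood.

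## 1. Introduction

A kernel density estimate places one copy of a kernel at each data point. Given points $p_1,\dots,p_n\in\mathbb R^d$ with positive weights $w_1,\dots,w_n$, we consider

$$F(x)=\sum_{i=1}^n w_i\,e^{-\rho(x,p_i)},\qquad \rho(x,p)=\sum_{j=1}^d|x_j-p_j|^a,\tag{1}$$

where $a\in(0,2)$ is fixed and the bandwidth is absorbed into the scale of the data. These are the *powered-exponential* kernels of Gaussian process modelling (Sacks et al., 1989). The case $a=1$ is the *Laplacian* kernel, a standard choice in kernel methods and density estimation (Rahimi & Recht, 2007; Backurs et al., 2019). On binary data it is the kernel of Aitchison & Aitken (1976).

**Mode finding.** A *mode* is a global maximizer of $F$. It is the most likely point under the estimated density. Maximizing a weighted KDE is also the step that selects a new component when a mixture is fitted by nonparametric maximum likelihood (Lindsay, 1983). Since $F$ is not concave, local methods can miss the mode, and grid search is exponential in $d$.

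**The open question.** Lee et al. (2021) and Luo et al. (2023) gave quasi-polynomial approximation schemes for several radial kernels. Luo et al. also proved NP-hardness for the discontinuous box kernel, and left open whether commonly used kernels admit polynomial-time algorithms or comparable lower bounds. The difficulty is that a smooth kernel blurs the sharp inside-or-outside constraints on which their reduction depends.

**We answer this question for the Laplacian kernel and the whole family (1), and determine the exponent of the running time up to a constant factor, jointly in $n$ and the accuracy.**

### 1.1 Our Contributions

Write $L=\ln n$. For an approximation factor $e^\eta$ with $0<\eta\le L$, define

$$\mathcal E_a(n,\eta)=\begin{cases}L^2/\eta,&0<a\le1,\\ L\ln(2L/\eta),&1<a<2.\end{cases}$$

(i) We give a randomized algorithm with running time $d\cdot\exp(O(\mathcal E_a))$; see Algorithm 1 and Theorem 3.6.

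(ii) We show that time $\exp(\Omega(\mathcal E_a))$ is necessary under Gap-ETH; see Theorem 3.1.

(iii) For $a\le1$, we prove NP-hardness at inverse-polynomial accuracy. We also rule out polynomial-time constant-factor approximation under ETH; see Theorem 3.2.

(iv) For $a\le1$, we prove matching bounds for nonparametric maximum likelihood; see Section 4.

The table shows three regimes, where $\alpha$ and $\delta$ are small constants.

| Kernel | Constant factor | Factor $1+n^{-\alpha}$ | Factor $n^{\delta}$ |
|---|---|---|---|
| $0<a\le1$ | $n^{\Theta(\log n)}$ | $\exp(\Theta(n^\alpha\log^2n))$ | $n^{\Theta(1/\delta)}$ |
| $1<a<2$ | $n^{\Theta(\log\log n)}$ | $n^{\Theta(\log n)}$ | $n^{\Theta(\log(1/\delta))}$ |

The Gaussian and the other radial kernels studied by Luo et al. lie outside this family, and our lower bounds do not cover them.

### 1.2 Related Work

The algorithms of Lee et al. (2021) and Luo et al. (2023) use Euclidean dimension reduction, which does not apply to (1). We know of no earlier bounds stated for these kernels. The closest applicable technique enumerates centers of small tuples of data points, as in the work of Li et al. (2002) on consensus strings and Shenmaier (2019) on Euclidean clustering. For the Laplacian kernel, that technique needs tuples of size $O(L^2/\eta^2)$ and time $\exp(O(L^3/\eta^2))$. We draw the tuple adaptively instead. Our analysis combines the variational view of EM (Neal & Hinton, 1998) with the chain-rule accounting used for sequential plug-in prediction (Dawid, 1984).

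MAP inference is hard for general mixtures of product distributions (Conaty et al., 2017). There, each component may have its own shape in each coordinate. In a KDE, all components are translates of one kernel.

**On coresets and subexponential reductions.** Random sampling approximates a KDE with uniform additive error (Lopez-Paz et al., 2015). Tukan et al. (2023) obtain relative error for Gaussian and Euclidean Laplacian sums over bounded data, using the bounded ratio between kernel values. Our reduction for $a\le1$ needs a coreset of this second kind. We construct it deterministically, without listing the exponentially many input points. Packing about $\log^2n$ Boolean variables into an instance of size $n$ is familiar from birthday repetition (Aaronson et al., 2014), although our construction is different.

## 2. Preliminaries

We assume $n\ge3$ and put $F^*=\max_xF(x)$ and $W=\sum_iw_i$. Constants may depend on $a$. Running times omit factors polynomial in the bit length of individual input numbers. For a function on $\{\pm1\}^m$, or for a trigonometric polynomial, $\|f\|_A$ is the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative and dominates $\|f\|_\infty$.

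**Definition 2.1 (Approximate mode).** A point $x$ is an *$\eta$-mode* if $F(x)\ge e^{-\eta}F^*$.

Since $\max_iw_i\le F^*\le W$, the heaviest data point is always an $L$-mode. The next definition describes the accuracies covered by our lower bounds.

**Definition 2.2 (Admissible accuracy).** A function $\eta(n)$ is *$c$-admissible* if it is computable in time $n^{O(1)}$ and, for all large $n$, satisfies $n^{-c}\le\eta(n)\le c\ln n$ and $\eta(4n)\ge\eta(n)/4$.

**Hardness assumptions.** ETH asserts that 3-SAT on $N$ variables requires time $2^{\Omega(N)}$. We use its gap version in the standard bounded-occurrence form.

**Hypothesis 2.3 (Gap-ETH; Dinur, 2016; Manurangsi & Raghavendra, 2017).** There are constants $B$ and $\delta,\gamma_0\in(0,1)$ with the following property. Given a 3-CNF formula on $N$ variables, each occurring in at most $B$ clauses, no randomized algorithm with running time $O(2^{\gamma_0N})$ distinguishes the *yes* case, where the formula is satisfiable, from the *no* case, where every assignment violates at least $\delta N$ clauses.

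For a simple graph on $N$ vertices and $x\in\{\pm1\}^N$, let $\operatorname{val}(x)=-\sum_{uv\text{ an edge}}x_ux_v$.

**Fact 2.4 (Gap Max-Cut).** There are constants $\Delta$ and $\beta\in(0,1)$ for which the following problem is NP-hard: given a graph of maximum degree at most $\Delta$ and a number $k$, distinguish the *yes* case $\max\operatorname{val}\ge k$ from the *no* case $\max\operatorname{val}\le k-\beta N$. It requires deterministic time $2^{N/(\log N)^{O(1)}}$ under ETH, and randomized time $2^{\Omega(N)}$ under Gap-ETH.

This follows from the linear-size reductions of Papadimitriou & Yannakakis (1991), sparsification (Impagliazzo et al., 2001), and the quasi-linear PCP theorem (Dinur, 2007). Both gap problems are preserved under taking disjoint copies of an instance.

## 3. Method

For $x\in\mathbb R^d$, let

$$\pi_x(i)=\frac{w_ie^{-\rho(x,p_i)}}{F(x)}$$

be the share of the density at $x$ contributed by $p_i$.

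> **Algorithm 1: Sample-and-Recenter**
>
> **Input:** weighted points, a length $T$, and a number of trials $J$.
> **Output:** a point satisfying Theorem 3.6.
>
> 1. Run Lines 2–5 independently $J$ times.
> 2. Draw $i_1$ with probabilities $w_i/W$.
> 3. For $t=1,\dots,T$, run Lines 4–5.
> 4. Let $x_t$ minimize $\sum_{s\le t}\rho(x,p_{i_s})$, with a fixed rule for ties.
> 5. If $t<T$, draw $i_{t+1}$ from $\pi_{x_t}$.
> 6. Return the endpoint $x_T$ with the largest value of $F$.

**Overview of Algorithm 1.** Each trial grows a sample of data points and draws the next point near the center of the sample. Line 4 separates over coordinates. For $a\le1$, the one-dimensional objective is concave between consecutive sample values, so we choose a sample value that minimizes it. For $a=1$ this is a median. For $a>1$, the objective is strictly convex and bisection applies.

### 3.1 Analysis

#### 3.1.1 Lower bounds on the running time

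We begin with the limits that apply to every algorithm. They hold even when all weights are equal.

**Theorem 3.1 (Lower bound).** Assume Gap-ETH and fix $a\in(0,2)$. There is $c>0$ such that, for every $c$-admissible $\eta(\cdot)$, no randomized algorithm finds an $\eta(n)$-mode with probability at least $2/3$ in time $d^{O(1)}\exp(c\,\mathcal E_a(n,\eta(n)))$.

**Theorem 3.2 (Weaker assumptions).** Fix $a\in(0,1]$.

(i) For every $\alpha>0$, finding an $n^{-\alpha}$-mode is NP-hard.

(ii) Under ETH, there is $C$ such that, for every constant $\eta>0$, no deterministic algorithm finds an $\eta$-mode in time $d^{O(1)}n^{L/(\ln L)^C}$.

Both theorems follow from one reduction.

**Lemma 3.3 (Reduction).** Fix $a\in(0,2)$. There are constants $c_1,c_2,n_0>0$ and a procedure with running time $n^{O(1)}$ that takes as input

- a power of four $n\ge n_0$ and a number $\eta\in[n^{-c_2},c_2L]$, and
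- a gap instance of size $N\le c_1\mathcal E_a(n,\eta)$, which is a graph if $a\le1$ and a formula if $a>1$.

It outputs $n$ points of weight $1/n$ in dimension $O(\mathcal E_a(n,\eta))$ and a threshold $\zeta$, such that

$$\ln F^*\ge\zeta+3\eta\ \text{ in the yes case},\qquad \ln F^*\le\zeta-3\eta\ \text{ in the no case}.$$

The procedure is deterministic for $a\le1$ and succeeds with probability at least $0.95$ for $a>1$.

For $a\le1$, we place a mixture on a cube in $\mathbb R^N$ whose edges have $\rho$-length about $\theta$. The mode is a vertex, however small $\theta$ is. Correlations along the edges of the graph create a gap of order $\theta^2N$ in the log-density, while a coreset needs only about $e^{O(\theta N)}$ points. Solving $\theta N\asymp L$ and $\theta^2N\asymp\eta$ gives $N\asymp L^2/\eta$.

For $a>1$, a small cube no longer forces the mode to a vertex. We instead use $\Theta(L)$ coordinates and store $\log_2q$ bits in each. The Fourier transform of the kernel decays polynomially, so this costs only a factor $q^{O(1)}$ in the gap.

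#### 3.1.2 Adaptive sampling matches the lower bounds

Fix a mode $x^*$, put $\pi=\pi_{x^*}$, and define the risk $R(x)=\sum_i\pi(i)\rho(x,p_i)$. Excess risk controls both the quality of a point and the cost of sampling from it.

**Claim 3.4.** For every $x$,

$$R(x)-R(x^*)=\ln\frac{F^*}{F(x)}+\mathrm{KL}(\pi\,\|\,\pi_x).\tag{2}$$

Moreover,

$$R(x^*)+\mathrm{KL}(\pi\,\|\,w/W)=\ln\frac W{F^*}\le L.\tag{3}$$

In particular, $x^*$ minimizes $R$, and $R(x^*)\le L$.

*Proof.* Average the identities

$$\ln\frac{\pi(i)}{\pi_x(i)}=\rho(x,p_i)-\rho(x^*,p_i)-\ln\frac{F^*}{F(x)},\qquad \ln\frac{\pi(i)}{w_i/W}=\ln\frac W{F^*}-\rho(x^*,p_i)$$

over $i\sim\pi$, and use $F^*\ge W/n$. Both terms on the right of (2) are nonnegative. ∎

The change at $a=1$ comes from the following one-dimensional estimate. Put $\gamma=1/2$ for $a\le1$ and $\gamma=1$ for $a>1$.

**Lemma 3.5 (Relative excess risk).** There is $C_a\ge1$ with the following property. Let $X$ be a finitely supported real random variable, let $r(z)=\mathbb E|X-z|^a$, and let $\hat z$ minimize the empirical version of $r$ on $t$ independent copies of $X$. Then

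$$\mathbb E\,r(\hat z)\le(1+C_at^{-\gamma})\min_zr(z).$$

**Theorem 3.6 (Upper bound).** For $0<\eta\le L$, set

$$T=\left\lceil(2C_aL/\eta)^{1/\gamma}\right\rceil,\qquad \kappa=L+C_aL\sum_{t=1}^{T-1}t^{-\gamma},\qquad J=\lceil8e^{2\kappa}\rceil.$$

Algorithm 1 returns an $\eta$-mode with probability at least $2/3$, in time $d\cdot\exp(O(\mathcal E_a(n,\eta)))$.

## 4. Nonparametric Maximum Likelihood

Suppose each observation is an unknown location plus noise with density proportional to $e^{-\rho(0,\cdot)}$. For $a=1$, this is independent Laplace noise in each coordinate. Up to a known constant, the average log-likelihood of a mixing distribution $\mu$ is

$$\mathcal L(\mu)=\frac1n\sum_{i=1}^n\ln\int e^{-\rho(x,p_i)}\,d\mu(x).$$

A finitely supported $\mu$ is an *$\eta$-NPMLE* if $\mathcal L(\mu)\ge\sup\mathcal L-\eta$. The estimator goes back to Kiefer & Wolfowitz (1956), and Polyanskiy & Sellke (2025) give certified algorithms for univariate Gaussian noise. Although $\mathcal L$ is concave, in high dimension it inherits the complexity of mode finding.

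**Theorem 4.1.**

(i) For $a\in(0,2)$ and $\eta\le1$, an $\eta$-NPMLE can be found with probability at least $2/3$ in time $d\cdot\exp(O(\mathcal E_a(n,\eta)))$.

(ii) For $a\le1$ and every $\alpha>0$, finding an $n^{-\alpha}$-NPMLE is NP-hard. Under Gap-ETH, there is $c>0$ such that time $d^{O(1)}\exp(cL^2/\eta(n))$ does not suffice for any $c$-admissible accuracy with $\eta(n)\le c$.

## 5. Advantages of the Method

**No reduction of dimension.** The algorithm works in the original coordinates, and its cost is linear in $d$. If an upper bound $V\ge\max(1,\eta)$ on $\ln(W/F^*)$ is known, (3) allows $V$ to replace $L$ in $T$ and $\kappa$. A KDE with $F^*=\Omega(W)$ can therefore be maximized to any fixed accuracy in time $O(nd)$.

**Binary data.** For $x,\xi\in\{\pm1\}^d$ and $s>0$, we have $\|sx-s\xi\|_1=s(d-\langle x,\xi\rangle)$. Thus the Laplacian results also give tight bounds for maximizing $\sum_ie^{s\langle x,\xi_i\rangle}$ over the cube, with $s$ part of the input. This is the ground-state problem for the exponential associative memory of Demircigil et al. (2017) at inverse temperature $s$. The algorithm returns vertices on such data, and our hard instances have exactly this form.

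## 6. Conclusion and Future Work

Under Gap-ETH, we have determined the complexity of mode finding for every powered-exponential kernel with $0<a<2$, up to a constant in the exponent. Its jump at the Laplacian kernel reflects the change from a $1/t$ to a $1/\sqrt t$ rate for estimating a center. The analysis of Algorithm 1 extends to $a=2$, but our lower bound does not, because it needs polynomial Fourier decay. Other questions are whether the algorithm can be derandomized at the same cost, and whether ETH suffices for Theorem 3.1.

## Appendix A. Tools

**Fact A.1 (Small-bias sets; Alon et al., 1992).** If $n$ is a power of four, one can construct in time $(mn)^{O(1)}$ a multiset of $n$ points of $\{\pm1\}^m$ on which every nonconstant character has mean at most $m/\sqrt n$ in absolute value. Hence the mean of any $f$ on this multiset differs from its uniform mean by at most $m\|f\|_A/\sqrt n$.

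**Fact A.2 (Stable laws; see Blumenthal & Getoor, 1960).** For $0<a<2$, the function $e^{-|t|^a}$ is the characteristic function of a positive, continuous, even density. This density is asymptotic to a positive multiple of $|\omega|^{-1-a}$ as $|\omega|\to\infty$. In particular, $e^{-\rho}$ is a positive definite kernel.

**Fact A.3 (Bounded differences; McDiarmid, 1989).** Let $H$ be a function of $D$ independent variables that changes by at most $2A$ when one variable changes. Then $\mathbb Ee^{\tau(H-\mathbb EH)}\le e^{\tau^2A^2D/2}$.

**Fact A.4 (Massart, 1990).** Let $K$ be the supremum distance between a distribution function and its empirical version on $t$ independent samples. Then $\Pr(K>u)\le2e^{-2tu^2}$. In particular, $\mathbb EK\le\sqrt{2/t}$.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 3.3 for $a\le1$

**Parameters.** Enlarge $\Delta$ to a power of two that is at least $2$, and set $c_1=\beta/(1024\Delta^4)$. By taking disjoint copies of the graph, assume $c_1L^2/(2\eta)\le N\le c_1L^2/\eta$. Define

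$$\theta=\frac L{8\Delta N},\qquad\lambda=\frac{\theta^2}{\Delta^2},\qquad G=\lambda\beta N.$$

Then $16\eta\le G\le32\eta$ and $\theta\le c_2/(4\Delta c_1)$. Choose $c_2\le1/20$ small enough that $\theta^2\le\beta/64$. In particular, $\theta\le1/8$. Define $s=\operatorname{artanh}\theta$, and define $h>0$ by $(2h)^a=2s$. For $x,y\in\{\pm1\}^N$,

$$e^{-\rho(hx,hy)}=e^{s(\langle x,y\rangle-N)}=(1+\theta)^{-N}\prod_u(1+\theta x_uy_u).\tag{4}$$

**The mixture.** Give each vertex $\Delta$ slots, and assign its incident edges to distinct slots. For each edge, draw an independent uniform sign, put it in the slot at one endpoint, and put its negative in the slot at the other. Fill the unused slots with further independent uniform signs. Each vertex $u$ then independently selects a uniform slot, and $y_u$ is the content of that slot.

Thus $y=y(\omega)$ is a function of $m\le2\Delta N$ uniform signs. Each $y_u$ is a sum of $\Delta$ products of a subcube indicator and a signed character, so $\|y_u\|_A\le\Delta$. Let $\bar F(z)=\mathbb E\,e^{-\rho(z,hy)}$.

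**Lemma B.1 (The mixture encodes cuts).** For every $x\in\{\pm1\}^N$,

$$\left|\ln\bar F(hx)+N\ln(1+\theta)-\lambda\operatorname{val}(x)\right|\le G/8.$$

*Proof.* Average the product in (4) over the slot selections and expand it. In each monomial, a vertex contributes either $1$ or one of its slots. The monomial has nonzero mean only if the slots that appear pair up along edges. Therefore

$$(1+\theta)^N\bar F(hx)=\sum_{\text{matchings }M}\ \prod_{uv\in M}z_{uv},\qquad z_{uv}=-\lambda x_ux_v.$$

Let $Z_U$ be this sum for the subgraph induced by $U$, with $Z_\emptyset=1$. For $u\in U$, the usual matching recursion (Heilmann & Lieb, 1972) reads

$$\frac{Z_U}{Z_{U-u}}=1+\sum_{v\in U,\ v\sim u}z_{uv}\frac{Z_{U-u-v}}{Z_{U-u}}.\tag{5}$$

Note that $2\lambda\Delta\le1/2$. Induction on $|U|$ gives $Z_U>0$ and $|Z_U/Z_{U-u}-1|\le2\lambda\Delta$, because each ratio on the right of (5) then lies in $(0,2]$. Each of those ratios is also within $4\lambda\Delta$ of $1$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$,

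$$\Big|\ln\frac{Z_U}{Z_{U-u}}-\sum_{v\in U,\ v\sim u}z_{uv}\Big|\le8\lambda^2\Delta^2.$$

Delete the vertices one at a time and add these inequalities. Every edge is counted once, and the total error is at most $8\theta^2\lambda N\le G/8$. ∎

**The output.** The reduction outputs the $n$ points $hy(\omega)$, where $\omega$ ranges over the multiset of Fact A.1. Let $F$ be their KDE with weights $1/n$.

**Lemma B.2 (Relative-error coreset).** For large $n$, we have $|\ln F(z)-\ln\bar F(z)|\le\eta$ for all $z\in\mathbb R^N$.

*Proof.* Since $|\cdot|^a$ satisfies the triangle inequality, the two values $e^{-|z_u\pm h|^a}$ have ratio at most $e^{2s}=(1+\theta)/(1-\theta)$. As a function of $y$, the kernel $e^{-\rho(z,hy)}$ is therefore a positive multiple of $f=\prod_u(1+\theta\xi_uy_u)$ for some $\xi\in[-1,1]^N$. We have

$$\|f\|_A\le e^{\theta\Delta N}=n^{1/8},\qquad f\ge e^{-2\theta N}\ge n^{-1/8}.$$

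Fact A.1 gives $|F(z)/\bar F(z)-1|\le2\Delta Nn^{-1/4}$. Since $N\le L^2n^{1/20}$, this is at most $n^{-1/20}/2$ for large $n$. The claim follows from $\eta\ge n^{-1/20}$. ∎

**The gap.** Some mode of $F$ lies in $\{\pm h\}^N$. Indeed, as a function of one coordinate $t$, $F$ is a nonnegative combination of $e^{-|t-h|^a}$ and $e^{-|t+h|^a}$. Both decrease away from $[-h,h]$, and both are convex on $[-h,h]$ because $a\le1$. So the coordinates can be moved to endpoints one at a time without decreasing $F$.

By Lemmas B.1 and B.2,

$$\big|\ln F^*+N\ln(1+\theta)-\lambda\max\operatorname{val}\big|\le G/8+\eta.$$

Set $\zeta=\lambda k-G/2-N\ln(1+\theta)$. In either case, $\ln F^*$ lies on the required side of $\zeta$ with margin at least $3G/8-\eta\ge5\eta$. Rounding $h$ and $\zeta$ to $O(\log n)$ bits leaves a margin of $3\eta$, since $|\rho(z,p)-\rho(z,p')|\le\rho(p,p')$. ∎

### B.2 Proof of Lemma 3.3 for $1<a<2$

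**Parameters.** Let $Z$ have independent coordinates with density $e^{-|t|^a}/I_a$, where $I_a=\int e^{-|t|^a}dt\ge1$. Put $\varphi(j)=\mathbb Ee^{2\pi\mathrm ijZ_1}$. By Fact A.2, there is $c_0\in(0,1]$ with $\varphi(j)\ge c_0(1+|j|)^{-3}$ for all integers $j$. Choose a constant $K_0$ with $\mathbb Ee^{|Z_1|+1}\le e^{K_0-2}$, and set

$$D=\left\lfloor\frac L{2K_0+8}\right\rfloor,\qquad b=\left\lfloor\frac1{27}\log_2\frac L\eta\right\rfloor,\qquad q=2^b.$$

The dimension will be $D$. By decreasing $c_2$, we can make $b$ exceed any given constant. Choose $c_1$ so that $c_1\mathcal E_a(n,\eta)\le Db$. By taking disjoint copies of the formula, assume $D\le N\le Db$. Split the variables into $D$ blocks of size $b$, padding with unused variables, and identify the assignments to a block with $\{0,\dots,q-1\}$.

**Encoding the formula.** For $0\le\ell<q$, consider the shifted Fejér kernel

$$\psi_\ell(t)=\Big|\frac1q\sum_{j=0}^{q-1}e^{2\pi\mathrm ij(t-\ell/q)}\Big|^2.$$

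These functions are nonnegative and sum to $1$. They satisfy $\psi_\ell(\ell/q)=1$ and $\|\psi_\ell\|_A=1$, and their frequencies are less than $q$ in absolute value.

A point $x\in\mathbb R^D$ defines a random assignment in which block $j$ independently takes value $\ell$ with probability $\psi_\ell(x_j)$. Let $\Phi_C(x)$ be the probability that clause $C$ is violated, and let $\Phi=\sum_C\Phi_C$. In the yes case, $\Phi$ vanishes at some point of $[0,1)^D$. In the no case, $\Phi\ge\delta N\ge\delta D$ everywhere.

Each $\Phi_C$ is a product of at most three sums of functions $\psi_\ell$, in distinct coordinates, so $\|\Phi_C\|_A\le q^3$. Define $H_C$ by dividing the Fourier coefficient of $-\Phi_C$ at $(j_1,\dots,j_D)$ by $\prod_r\varphi(j_r)$. Then $H_C$ is real, depends on the same coordinates, and satisfies

$$\mathbb EH_C(x+Z)=-\Phi_C(x),\qquad\|H_C\|_\infty\le q^{12}/c_0^3.$$

Let $H=\sum_CH_C$ and $A=q^{13}$. A block meets at most $Bb$ clauses, and $B b\,q^{12}/c_0^3\le A$ for large $b$. Hence $|H|\le AD$, and changing one coordinate changes $H$ by at most $2A$.

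Set $\tau=\delta/A^2$ and $g=e^{\tau H}$, so that $e^{-D}\le g\le e^D$. Jensen's inequality and Fact A.3 give

$$-\tau\Phi(x)\le\ln\mathbb Eg(x+Z)\le-\tau\Phi(x)+\tau^2A^2D/2.$$

In the yes case, therefore, $\mathbb Eg(x+Z)\ge1$ for some $x\in[0,1)^D$. In the no case, for every $x$,

$$\ln\mathbb Eg(x+Z)\le-\frac{\delta^2D}{2q^{26}}\le-\frac{\delta^2Dq}{2L}\,\eta\le-10\eta.$$

Here we used $q^{27}\le L/\eta$, and then that $q$ is large while $D/L$ is bounded below.

**Truncation.** Let $\Omega$ be the union of the cubes $z+[0,1)^D$ over $z\in\mathbb Z^D$ with $\|z\|_1\le K_0D$. The number of these cubes is at most $e^{K_0D}(\sum_{j\in\mathbb Z}e^{-|j|})^D\le e^{(K_0+1)D}$. For $x\in[0,1)^D$, Markov's inequality gives

$$\Pr(x+Z\notin\Omega)\le e^{-K_0D}\big(\mathbb Ee^{|Z_1|+1}\big)^D\le e^{-2D}.$$

Replacing $g$ by $g\mathbf 1_\Omega$ thus loses at most $e^{-D}$ in the yes case and preserves the upper bound in the no case.

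**The output.** Let $\Gamma=\int_\Omega g$ and $\Lambda=\Gamma/I_a^D\le e^{(K_0+2)D}$. The reduction outputs $n$ independent points with density $g\mathbf 1_\Omega/\Gamma$. Their KDE satisfies

$$\Lambda\,\mathbb EF(x)=\mathbb E\big[(g\mathbf 1_\Omega)(x+Z)\big].$$

The kernel is positive definite with unit diagonal, so $F$ is an average of $n$ independent unit vectors in its reproducing kernel Hilbert space $\mathcal H$. Hence

$$\mathbb E\sup_x|F(x)-\mathbb EF(x)|\le\mathbb E\|F-\mathbb EF\|_{\mathcal H}\le n^{-1/2}.$$

For large $n$, with probability at least $0.99$, the uniform error in $\Lambda F$ is at most $100\Lambda/\sqrt n\le e^{-D}$.

If $c_2$ is small enough, then $2e^{-D}\le n^{-11c_2}\le\eta e^{-10\eta}$. Consequently,

$$\Lambda F^*\ge1-2e^{-D}\ge e^{-\eta}\quad\text{(yes)},\qquad \Lambda F^*\le e^{-10\eta}+e^{-D}\le e^{-9\eta}\quad\text{(no)}.$$

The threshold $\zeta=-\ln\Lambda-5\eta$ has margin $4\eta$.

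**Implementation.** We have $q\le n$, so $H$ has polynomially many coefficients. They can be computed to inverse-polynomial accuracy by one-dimensional quadrature. The cubes of $\Omega$ can be listed in polynomial time, and rejection sampling from them accepts with probability at least $e^{-2D}\ge1/n$. By Hoeffding's inequality, polynomially many uniform points of $\Omega$ estimate $\Gamma$ to relative error $1/n$ with probability at least $0.99$. The kernel is Lipschitz, so coordinates can be rounded to $O(\log n)$ bits. These approximations leave a margin of $3\eta$ and a success probability of at least $0.95$. ∎

### B.3 Proof of Theorems 3.1 and 3.2

Given an $\eta$-mode $x$ of the instance in Lemma 3.3, we decide the gap problem by computing $\ln F(x)$ to accuracy $\eta$ and comparing it with $\zeta$.

For Theorem 3.1, take $c\le\min(c_2,1)$. Given a large gap instance of size $N$, let $n$ be the least power of four, above a fixed constant, with $c_1\mathcal E_a(n,\eta(n))\ge N$. By admissibility, $\mathcal E_a$ grows by a factor of at most $16$ when $n$ is quadrupled. So $\mathcal E_a\le16N/c_1$. We also have $L\le\mathcal E_a/\ln(2/c)$. The reduction and the supposed algorithm together take time

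$$\exp\big(O(N/\ln(2/c))\big)+N^{O(1)}\exp(O(cN)),$$

where the constants in the exponentials do not depend on $c$. For small $c$, a constant number of repetitions contradicts Fact 2.4 when $a\le1$ and Hypothesis 2.3 when $a>1$.

For Theorem 3.2(i), we may assume $\alpha\le c_2$, since higher accuracy is only harder to achieve. With $\eta=n^{-\alpha}$, Lemma 3.3 applies with $n=N^{O(1)}$ and is a deterministic polynomial-time reduction.

For Theorem 3.2(ii), $\eta$ is constant and we take $L=\Theta(\sqrt N)$. The supposed algorithm would solve Gap Max-Cut in time $\exp(O(N/(\ln N)^C))$. For large $C$, this contradicts Fact 2.4. ∎

### B.4 Proof of Lemma 3.5

Let $z^*$ minimize $r$, and put $v=r(z^*)$.

**The case $a\le1$.** Let $\epsilon=r(\hat z)-v$ and $\sigma=|\hat z-z^*|^a$. The triangle inequality and the optimality of $\hat z$ give

$$\epsilon\le\sigma\le\epsilon+2v,\qquad\sigma\le\frac2t\sum_{i=1}^t|X_i-z^*|^a.\tag{6}$$

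In particular $\mathbb E\epsilon\le2v$, which handles $t<24$. Assume $t\ge24$.

The function $f(y)=|y-\hat z|^a-|y-z^*|^a$ satisfies $|f|\le\sigma$. It is monotone on each of the three intervals determined by $\hat z$ and $z^*$, so its total variation is at most $6\sigma$. Its empirical mean is nonpositive and its true mean is $\epsilon$. Integration by parts gives $\epsilon\le6\sigma K$, with $K$ as in Fact A.4. If $K\le1/12$, then (6) yields $\epsilon\le24Kv$.

Let $K_i$ be the same statistic computed without $X_i$. It is independent of $X_i$, and $K\le K_i+1/t$. So $K>1/12$ implies $K_i>1/24$ for every $i$. Using (6) on this event,

$$\mathbb E\epsilon\le24v\,\mathbb EK+2v\Pr(K_1>1/24)\le24v\sqrt{2/t}+4ve^{-(t-1)/288}=O(v/\sqrt t).$$

**The case $a>1$.** Draw $t+1$ samples. Let $z$ minimize their empirical risk, and let $z_i$ minimize it with $X_i$ removed. We show that, for every sample,

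$$\sum_i|X_i-z_i|^a\le(1+C/t)\sum_i|X_i-z|^a.\tag{7}$$

This proves the lemma, since the left side has expectation $(t+1)\mathbb Er(\hat z)$ and the sum on the right has expectation at most $(t+1)v$. Below, $C$ denotes constants depending only on $a$.

Translate so that $z=0$. Put $u_i=|X_i|$, $\delta_i=|z_i|$, $S=\sum_iu_i^a$ and $\bar u=(S/t)^{1/a}$. We may assume $S>0$. With $\chi(y)=\operatorname{sign}(y)|y|^{a-1}$, subtracting the two first-order conditions gives

$$\sum_{j\ne i}\big[\chi(X_j-z_i)-\chi(X_j)\big]=\chi(X_i).$$

Suppose $\delta_i>0$. The summands have the same sign, and the $j$th has absolute value at least $(a-1)\delta_i(u_j+\delta_i)^{a-2}$. The function $u\mapsto(u+\delta_i)^{a-2}$ is convex and nonincreasing, and the mean of $u_j$ over $j\ne i$ is at most $\bar u$. By Jensen's inequality,

$$\delta_i(\bar u+\delta_i)^{a-2}\le\frac{u_i^{a-1}}{(a-1)t}.\tag{8}$$

Since $u_i\le t^{1/a}\bar u$, the right side is at most $\bar u^{a-1}/(a-1)$. As $y(1+y)^{a-2}\to\infty$, it follows that $\delta_i\le C\bar u$. Substituting back into (8) gives $\delta_i\le Cu_i^{a-1}\bar u^{2-a}/t$. Both bounds also hold when $\delta_i=0$. Therefore

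$$\sum_i\big[(u_i+\delta_i)^a-u_i^a\big]\le a\sum_i\delta_i(u_i+C\bar u)^{a-1}\le\frac{C\bar u^{2-a}}t\sum_i\big(u_i^{2a-2}+u_i^{a-1}\bar u^{a-1}\big).$$

Both $2a-2$ and $a-1$ lie in $(0,a]$. By the power-mean inequality, the last expression is at most $C\bar u^a=CS/t$. This proves (7). ∎

### B.5 Proof of Theorem 3.6

Let $\mathbb P$ be the law of $(i_1,\dots,i_T)$ in one trial, and let $\mathbb Q=\pi^{\otimes T}$. Under both laws, define $x_t$ from the indices by Line 4. The risk $R$ is a sum over coordinates. Lemma 3.5 and Claim 3.4 therefore give

$$\mathbb E_{\mathbb Q}\big[R(x_t)-R(x^*)\big]\le C_aLt^{-\gamma}.\tag{9}$$

Let $\mathcal S$ be the event that $x_T$ is an $\eta$-mode. By (2), (9) and the choice of $T$, the nonnegative variable $\ln(F^*/F(x_T))$ has $\mathbb Q$-mean at most $\eta/2$. Hence $\mathbb Q(\mathcal S)\ge1/2$.

By the chain rule, followed by (2), (3) and (9),

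$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(\pi\|w/W)+\sum_{t=1}^{T-1}\mathbb E_{\mathbb Q}\,\mathrm{KL}(\pi\|\pi_{x_t})\le\kappa.$$

Applying data processing to the indicator of $\mathcal S$ gives

$$\kappa\ge\mathbb Q(\mathcal S)\ln\frac1{\mathbb P(\mathcal S)}-\ln2.$$

Thus $\mathbb P(\mathcal S)\ge e^{-2\kappa}/4$, and all $J$ trials fail with probability at most $e^{-2}$.

For $\gamma=1/2$, the sum defining $\kappa$ is at most $2\sqrt{T-1}\le4C_aL/\eta$. For $\gamma=1$, it is at most $1+\ln(2C_aL/\eta)$. In both cases, $\kappa=O(\mathcal E_a(n,\eta))$. A trial costs $d\cdot(nT)^{O(1)}$, which gives the stated running time.

Finite precision suffices. If each draw is accurate to $e^{-2\kappa}/(16T)$ in total variation, a trial succeeds with probability at least $3e^{-2\kappa}/16$, and the overall failure probability is at most $e^{-3/2}<1/3$. Running with $\eta/2$ in place of $\eta$ absorbs the error in computing $x_T$ and comparing values of $F$. ∎

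### B.6 Proof of Theorem 4.1

**Part (i).** We use the classical vertex-direction method (Lindsay, 1983). Start with $\mu$ uniform on the data, so that $-L\le\mathcal L(\mu)\le\sup\mathcal L\le0$. At each step, put

$$u_i=\int e^{-\rho(x,p_i)}d\mu(x),\qquad w_i=\frac1{nu_i},$$

and find an $(\eta/2)$-mode $x$ of the resulting KDE $F$. For every $\nu$, Jensen's inequality gives

$$\mathcal L(\nu)-\mathcal L(\mu)\le\ln\int F\,d\nu\le\ln F^*.$$

If $F(x)\le e^{\eta/2}$, then $\mu$ is an $\eta$-NPMLE and we stop. Otherwise, replace $\mu$ by $(\mu+\epsilon\,\delta_x)/(1+\epsilon)$, where $\epsilon=\eta/(8n)$ and $\delta_x$ is the point mass at $x$. Then $n\mathcal L$ increases by

$$\sum_i\ln\Big(1+\frac{\epsilon e^{-\rho(x,p_i)}}{u_i}\Big)-n\ln(1+\epsilon)\ \ge\ \ln\big(1+\epsilon nF(x)\big)-\epsilon n\ \ge\ \ln\Big(1+\frac\eta8\Big(1+\frac\eta2\Big)\Big)-\frac\eta8\ \ge\ \frac{\eta^2}{32}.$$

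There are at most $32nL/\eta^2$ updates. Repeating each call to Algorithm 1 $O(\log(n/\eta))$ times makes all calls succeed with probability at least $2/3$, within the stated time.

**Part (ii).** Use the instance of Appendix B.1, with $\eta$ below a small constant. In the no case, Jensen's inequality gives $\sup\mathcal L\le\ln F^*\le\zeta-3\eta$.

In the yes case, let $x$ maximize $\operatorname{val}$. Then $\operatorname{val}(x)\ge\max(k,0)$, because $\operatorname{val}$ has mean zero on the cube. Let $\mu$ be uniform on $\{hx,-hx\}$, and put $Y=\langle x,y\rangle$. Write $\hat{\mathbb E}$ for the average over the $n$ output points. By (4) and the identity $1+\theta=e^s/\cosh s$,

$$\mathcal L(\mu)+N\ln(1+\theta)=\hat{\mathbb E}\ln\cosh(sY)-N\ln\cosh s\ \ge\ \hat{\mathbb E}\Big[\frac{(sY)^2}2-\frac{(sY)^4}{12}\Big]-\frac{Ns^2}2.$$

Here we used $t^2/2-t^4/12\le\ln\cosh t\le t^2/2$. Since $\theta\le s\le2\theta$, we have $\|sY\|_A\le L/4$. By Fact A.1, replacing $\hat{\mathbb E}$ with the uniform expectation costs at most $2\Delta NL^4/\sqrt n\le\eta$ for large $n$.

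Under the uniform law, $\mathbb EY^2=N+2\operatorname{val}(x)/\Delta^2$. Each $y_u$ has mean zero and is independent of the collection of its non-neighbors. So $\mathbb E\,y_{u_1}y_{u_2}y_{u_3}y_{u_4}$ vanishes unless every index equals or neighbors another. There are $O(N^2)$ such quadruples, which gives $\mathbb EY^4=O(N^2)$. Finally, $s^2N\le4\Delta^2G/\beta=O(\eta)$. Combining these estimates,

$$\mathcal L(\mu)+N\ln(1+\theta)\ge\lambda k-O(\eta^2)-\eta\ge\lambda k-2\eta.$$

Thus $\sup\mathcal L\ge\zeta+G/2-2\eta\ge\zeta+6\eta$ before rounding, and $\sup\mathcal L\ge\zeta+3\eta$ after it. Evaluating an $\eta$-NPMLE therefore decides the gap problem, and the argument of Appendix B.3 proves both lower bounds. ∎
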